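# Admissible Estimation of a Normal Mean with an Unknown Variance: Powers and Level Sets of the Marginal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X\sim N_p(\theta,\sigma^2I_p)$ and $W\sim\sigma^2\chi^2_m$ be independent, and estimate $\theta$ under the loss $|d-\theta|^2/\sigma^2$. Brown and Han showed that growth and flatness conditions on the prior make the generalized Bayes estimator admissible. We enlarge their theorem using the fact that every positive integer power of the suitably normalized marginal density is again a marginal, with the same estimator. No growth rate and no flatness are needed if the marginal has a continuous limit at $w=0$ that vanishes at infinity. For example, every bounded prior density for $\theta$ that tends to zero, however slowly, gives an admissible estimator when $\sigma^2$ has an independent inverse gamma prior. We also prove that a recurrence condition is necessary for admissibility, for every prior with a finite marginal. For $p\ge3$ these results yield necessary and sufficient conditions in two classes of such priors: those with finite integrated Fisher information and, when $m\ge2$, the spherically symmetric ones whose marginal satisfies a derivative bound.

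*AMS subject classifications:* 62C15, 62C10.

*Keywords:* admissibility, generalized Bayes estimator, unknown variance, hierarchical prior, recurrence.

## 1. Introduction

When the variance is known, admissibility limits how diffuse a prior for a normal mean can be. For $p\ge3$, a density with tail $|\theta|^{-s}$ gives an admissible estimator if $s\ge p-2$ and an inadmissible one if $s<p-2$.

This paper concerns the case of unknown variance, where the answer can be very different. One estimator is then generalized Bayes for infinitely many priors with different tails, and any of them may be used to prove it admissible.

### 1.1. Background

For known variance, Brown (1971) related admissibility to recurrence of a diffusion, and Brown & Hwang (1982) gave sufficient growth and flatness conditions. Berger & Strawderman (1996) used admissibility to choose among hierarchical priors.

For unknown variance, Strawderman (1973) constructed proper Bayes minimax estimators. Brown & Han [B-H] extended the Brown–Hwang conditions. To our knowledge, their Theorem 1 has remained the main sufficient condition for priors without an invariance structure.

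Later work centers on scale equivariant estimators, and especially on the hierarchy of Maruyama & Strawderman [M-S] (2005),
$$\theta\mid\nu,\sigma\sim N_p(0,\nu\sigma^2I_p),\qquad \nu\sim\nu^b(1+\nu)^{-a-b-2}d\nu,\qquad a>-p/2-1,\quad b>-1. \tag{1}$$
Take the invariant prior $d\sigma/\sigma$. M-S (2017) proved inadmissibility for $a<-2$, and M-S (2020) treated admissibility among equivariant estimators. M-S (2021, 2023) proved admissibility among all estimators for $a>-2$, and for $a=-2$, $b\ge0$.

### 1.2. Outline and Contributions

All priors below have finite marginals. There are three contributions.

- **A larger sufficient condition.** Theorem 1(a) allows growth and flatness to be checked on any positive integer power of the marginal. The first power already contains Theorem 1 of B-H and the admissibility theorems of M-S (2021, 2023). Theorem 1(b) lets the power tend to infinity. For marginals continuous at $w=0$ and estimators with finite risk somewhere, it replaces both conditions by boundedness of the components of certain level sets.
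- **Hierarchical priors.** The boundary $a=-2$ in (1) disappears under an inverse gamma prior on $\sigma^2$. Every mixing measure with a finite marginal then gives an admissible estimator (Theorem 2).
- **Necessary conditions and exact criteria.** Theorem 3 is a recurrence condition that needs no symmetry or smoothness of the prior. Theorem 4 characterizes admissibility for $p\ge3$ in the two classes named in the abstract. We do not obtain a characterization for arbitrary priors.

Section 2 fixes notation, Section 3 states the results, Section 4 gives examples, and Section 5 contains the proofs.

## 2. Definition and Notation

Let $p,m\ge1$, $\tau=\sigma^{-2}$, $q=(p+m)/2$ and $\Theta=\mathbb R^p\times(0,\infty)$. Write $E$ for expectation under $(\theta,\tau)\in\Theta$. The risk of an estimator $d$ is $\tau E|d(X,W)-\theta|^2$, and admissibility always means admissibility among all estimators. Since $X$ has risk $p$, an admissible estimator has finite risk somewhere.

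With respect to $d\mu=w^{m/2-1}dx\,dw$, the density of $(X,W)$ is
$$K(x,w)=c_{p,m}\,\tau^q\exp\{-\tau(|x-\theta|^2+w)/2\}.$$

A *prior* is a nonzero measure $H$ on $\Theta$ whose marginal $M_H=\int K\,dH$ is finite for all $x$ and all $w>0$. Such an $H$ is finite on compact sets. The marginal is a Laplace transform in $(x,|x|^2+w)$, so it is smooth and may be differentiated under the integral. As a function of $w$ it is convex and decreases strictly to zero. Its limit $M_H(x,0)=\int K(x,0)\,dH$ may be infinite.

The generalized Bayes estimator has the familiar form
$$\delta_H=\frac{\int\theta\tau K\,dH}{N_H}=x+\frac{\nabla_xM_H}{N_H},\qquad N_H=\int\tau K\,dH=-2\partial_wM_H. \tag{2}$$
We call $\tau K\,dH/N_H$ the posterior, and put
$$\Delta_H(d)=\int|d-\delta_H|^2N_H\,d\mu .$$
For the prior $G$ under study we write simply $M,N,\delta$. We also use
$$\rho=(1+|\theta|^2+\sigma^2)^{1/2},\qquad r=(1+|x|^2+w)^{1/2}.$$
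The letter $C$ denotes a positive constant that may change from line to line.

B-H consider $G=g(\theta;\tau)\,d\theta\,\pi(d\tau)$, with $g$ differentiable in $\theta$ (weak differentiability suffices here). Their four conditions read:

- **(BH1)** $\displaystyle\int_{|\theta|>1}\frac{\sigma^2\,dG}{|\theta|^2\log^2(|\theta|\vee2)}<\infty$.
- **(BH2)** $\displaystyle\int\tau E|\delta-X-\sigma^2\nabla_\theta\log g|^2\,dG<\infty$.
- **(BH3)** $\displaystyle I:=\int\sigma^2|\nabla_\theta\log g|^2\,dG<\infty$.
- **(BH4)** $G\{|\theta|<B,\ \tau<B\}<\infty$ for every $B$.

Their Theorem 1 states that $\delta$, assumed to exist, is admissible under (BH1), (BH2) and (BH4). They also show that (BH3), finiteness of the integrated Fisher information, implies (BH2).

## 3. Main Results

### 3.1. Admissibility Theorem

**Lemma 1.** *For every integer $n\ge1$ there is a prior $G_n$ with $M_{G_n}=M^n$, where $G_1=G$. It satisfies $N_{G_n}=nM^{n-1}N$ and $\delta_{G_n}=\delta$.*

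The first two conditions refer to an integer $n\ge1$, numbers $T_j\to\infty$, and measurable functions $f_j:(0,\infty)\to[0,1]$ tending pointwise to $1$. Put $H_j=f_j(\tau)G_n$.

**Condition 1 (growth).** *Each $H_j$ is finite on every set $\{\rho\le T\}$, and*
$$\int_{\rho>3}\frac{\sigma^2}{\rho^2}\min\{1,(T_j/\rho)^{1/4}\}\,dH_j=O(\log^2T_j).$$

**Condition 2 (flatness).**
$$\int_{\rho\le T_j}\tau E|\delta_{H_j}-\delta|^2\,dH_j=O(1).$$

Condition 2 only measures the cost of damping the prior in $\tau$. It holds trivially when $f_j\equiv1$. The next condition involves neither a rate nor a derivative.

**Condition 3 (bounded components).** *The function $M(\cdot,0)$ is finite and continuous. For every $\varepsilon>0$, each connected component of $\{x:M(x,0)>\varepsilon\}$ is bounded. The risk of $\delta$ is finite somewhere.*

**Lemma 2.** *The estimator $\delta$ is bounded on every set $\{r\le T\}$. If $M(x,1)\le Ce^{C|x|^2}$, its risk is finite for all large $\tau$. In particular, Condition 3 holds whenever $M(\cdot,0)$ is finite, continuous and tends to zero at infinity.*

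**Theorem 1.** *Let $G$ be a prior. Its generalized Bayes estimator $\delta$ is admissible if either*

*(a) Conditions 1 and 2 hold for some $n$, $(T_j)$ and $(f_j)$; or*

*(b) Condition 3 holds.*

The earlier theorems lie within the case $n=1$ of part (a).

**Proposition 1.** *The measure $G$ is a prior, and Conditions 1 and 2 hold with $n=1$, in each of the following cases:*

*(i) the hypotheses of Theorem 1 of B-H hold;*

*(ii) $G$ is given by (1) with $a\ge-2$ and $\pi(d\tau)=d\tau/\tau$.*

Higher powers can be used without computing $G_n$.

**Corollary 1.** *Suppose that, for some integer $n\ge1$,*
$$\int_{r\le T}M^n\,d\mu<\infty\ \text{ for all }T,\qquad \int_{r\le T}\frac{w}{r^2}M^n\,d\mu=O(\log^2T)\ \text{ as }T\to\infty.$$
*Then $\delta$ is admissible.*

### 3.2. Application to Hierarchical Prior Settings

**Theorem 2.** *For all $p,m\ge1$, the estimator $\delta$ is admissible in each of the following settings.*

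*(i) $G=g(\theta;\tau)\,d\theta\,\pi(d\tau)$, where $g$ is bounded, $g(\theta;\tau)\to0$ as $|\theta|\to\infty$ for each $\tau$, and $\int\tau^{m/2}\pi(d\tau)<\infty$.*

*(ii) $\theta\mid\nu,\tau\sim N_p(0,\nu\sigma^2I_p)$ and $(\nu,\tau)\sim\Pi\times\pi$, where $\int(1+\nu)^{-p/2}\Pi(d\nu)<\infty$ and $\int\tau^q\pi(d\tau)<\infty$.*

**Remark 1.** An inverse gamma prior on $\sigma^2$ satisfies both moment conditions. Part (i) then covers $g(\theta)=1/\log(2+|\theta|^2)$, which violates (BH1) for every $p\ge3$. Thus Theorem 1 is strictly stronger than the theorem of B-H. Part (ii) covers (1) for every $a>-p/2-1$, so in that setting admissibility cannot be used to select $a$. We make no claim that these estimators are minimax.

### 3.3. Necessary Conditions for Admissibility

For $c>0$, let
$$\omega_c(x)=\sup\{w>0:M(x,w)>c\},\qquad\sup\emptyset=0.$$
This function is finite and continuous, and its graph over $\{\omega_c>0\}$ is the level set $\{M=c\}$. For $0<c<c'$ define
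$$\kappa_{c,c'}=\omega_c^{m/2-1}(\omega_c-\omega_{c'})^2,$$
with the value $0$ where $\omega_c=0$. Note that $\kappa_{c,c'}\le\omega_c^{m/2+1}$.

**Definition 1.** A locally bounded weight $\kappa\ge0$ on $\mathbb R^p$ is *recurrent* if, for every ball $B$, the infimum of $\int\kappa|\nabla h|^2dx$ over compactly supported Lipschitz functions $h$ with $h\ge1$ on $B$ is zero.

This is the variational form of recurrence used by Brown (1971). The Cauchy–Schwarz inequality along rays shows that
$$\kappa(x)\ge C^{-1}(1+|x|)^{-s}\text{ with }s<p-2\quad\Longrightarrow\quad\kappa\text{ is not recurrent}. \tag{3}$$

**Theorem 3.** *Let $G$ be any prior. If $\delta$ is admissible, then $\kappa_{c,c'}$ is recurrent for all $0<c<c'$.*

Theorems 1 and 3 together give exact criteria.

**Theorem 4.** *Let $p\ge3$ and let $G$ be a prior.*

*(a) If (BH3) holds, then $\delta$ is admissible if and only if*
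$$\int\frac{\sigma^2}{\sigma^2+|\theta|^2}\,dG<\infty. \tag{4}$$

*(b) Suppose that $m\ge2$, that $G$ is invariant under rotations of $\theta$, and that $N\le C(1+M)$. Then $\delta$ is admissible if and only if its risk is finite somewhere and $\inf_xM(x,0)=0$.*

For an independent inverse gamma prior on the variance, part (b) decides every spherically symmetric prior on the mean.

**Corollary 2.** *Let $p\ge3$, $m\ge2$, $\alpha,\beta>0$ and $G=g(d\theta)\,\tau^{\alpha-1}e^{-\beta\tau}d\tau$. Here $g$ is any nonzero spherically symmetric measure for which the marginal is finite. Then $\delta$ is admissible if and only if*
$$\inf_x\int(1+|x-\theta|^2)^{-q-\alpha}g(d\theta)=0.$$
*If $g$ has a density that is nonincreasing in $|\theta|$, this holds exactly when the density tends to zero.*

## 4. Examples

### 4.1. Hierarchical Prior Selection

Let $p\ge3$, $s>0$, and
$$g(\theta)=(1+|\theta|^2)^{-s/2},\qquad\pi(d\tau)=\tau^{\beta-m/2-1}1\{\tau\ge1\}\,d\tau,\qquad\beta<m/2 .$$
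Condition (BH1) requires $s\ge p-2$. If $\beta<0$, Theorem 2 gives admissibility for every $s>0$.

Now let $\beta>0$. Convolution with $N_p(0,\sigma^2I_p)$, $\sigma\le1$, changes $g$ only by bounded factors. Hence $M\asymp g(x)w^{-\beta}$ for $w\le1$, and $M\le Cg(x)e^{-w/4}$ for $w\ge1$. For large $c$ we get $\omega_c\asymp(g/c)^{1/\beta}$, so $\kappa_{c,c'}\asymp g^{(m+2)/(2\beta)}$ when $c'/c$ is also large. Corollary 1, Theorem 3 and (3) show that $\delta$ is

- admissible if $(p-2)/s\le n<m/(2\beta)$ for some integer $n$;
- inadmissible if $(p-2)/s>(m+2)/(2\beta)$.

The permissible tail in $\theta$ is therefore governed by the prior near $\sigma=0$. Taking first $\beta$ and then $s$ small shows that, for $p\ge3$, the exponent $m/2$ in Theorem 2(i) cannot be lowered.

### 4.2. Limits of the Results

Recurrence alone is not sufficient for arbitrary priors. Take $p=1$, $m=2$, $\tau=1$ and $g(\theta)=e^{\theta^2/4}$. Then $M\propto e^{(x^2-w)/2}$, so every $\kappa_{c,c'}$ is bounded and hence recurrent on $\mathbb R$. But $\delta=2X$ is dominated by $X$.

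We neither use nor recover Theorem 2 of B-H for (1) with $\pi(d\tau)=\tau^{-k-1/2}d\tau$ and $k\ne1/2$. Its proof rests on (BH3). For those priors, however, rescaling $\theta$ shows that $I$ is a positive multiple of $\int_0^\infty\tau^{-k-1/2}d\tau=\infty$.

## 5. Proofs

**Proof of Lemma 1.** This is the convolution property of exponential families; see, for example, Jørgensen (1987). Complete the square in the product of the densities $K$ at $(\theta_i,\tau_i)$, $i=1,\dots,n$. The product is the density at
$$\tau=\sum\tau_i,\qquad\theta=\sum\tau_i\theta_i/\tau,$$
times a positive factor $A$ that does not depend on $(x,w)$. Let $G_n$ be the image of $A\,dG^{\otimes n}$ under this map. Then $M_{G_n}=M^n$, and the rest follows from (2). ∎

**Proof of Lemma 2.** For a unit vector $e$,
$$K(x+e,w+1)=K(x,w)\exp\{\tau[e\cdot(\theta-x)-1]\}\ge\tau[e\cdot(\theta-x)-1]K(x,w).$$
Integration with respect to $G$ gives
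$$|\delta-x|\le1+\max_{|e|=1}M(x+e,1)/N(x,w).$$
Since $G$ charges some compact set, $N\ge C^{-1}e^{-Cr^2}$. This proves boundedness on $\{r\le T\}$. Under the stated bound on $M$ it gives $|\delta|\le Ce^{Cr^2}$, so the risk is finite for large $\tau$. In the last assertion $M$ is bounded, so that bound applies. ∎

We use the following form of the method of Blyth (1951).

**Lemma 3.** *(i) Let $H$ be a finite prior with $\Delta_H(\delta)<\infty$. If the risk of $\delta+\gamma$ nowhere exceeds that of $\delta$, then*
$$\int|\gamma|^2N_H\,d\mu\le2\int\gamma\cdot(\delta_H-\delta)N_H\,d\mu\le4\Delta_H(\delta). \tag{5}$$
*(ii) Let $Q_j=F_jG_n$ be finite, with $0\le F_j\le1$ and $F_j\to1$ pointwise. If $\Delta_{Q_j}(\delta)=O(1)$, then $\delta$ is admissible.*

*Proof.* The integrated risk of any $d$ equals that of $\delta_H$, which is at most $pH(\Theta)$, plus $\Delta_H(d)$. Hence $\Delta_H(\delta+\gamma)\le\Delta_H(\delta)$. Expanding the square and applying Cauchy–Schwarz gives (5).

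In (ii), let $\gamma$ be as in (i). Dominated convergence gives $N_{Q_j}\to N_{G_n}$ and $\delta_{Q_j}\to\delta$ pointwise. By (5) and Fatou's lemma, $\int|\gamma|^2N_{G_n}d\mu<\infty$, so $\gamma N_{Q_j}^{1/2}$ converges in $L^2(\mu)$. The functions $(\delta_{Q_j}-\delta)N_{Q_j}^{1/2}$ are bounded in $L^2(\mu)$ and tend to zero pointwise, hence weakly. The middle term of (5) therefore tends to zero, and $\gamma=0$ a.e. ∎

The next inequality is that of Eaton (2001). Let $E^*$ denote posterior expectation under $H$, let a prime mark an independent posterior copy, and let $0\le h\le1$ be a function on $\Theta$. We have
$$\delta_{h^2H}-\delta_H=\frac{E^*[(\theta-\theta')(h^2-h'^2)]}{2E^*h^2},\qquad N_{h^2H}=N_HE^*h^2.$$
By Cauchy–Schwarz,
$$|\delta_{h^2H}-\delta_H|^2N_{h^2H}\le N_H\,E^*[|\theta-\theta'|^2(h-h')^2]. \tag{6}$$
If $h$ depends only on $\tau$, the same argument applies with $E^*(\theta\mid\tau)$ in place of $\theta$.

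We apply (6) to a logarithmic cutoff of the kind used by Brown & Hwang (1982).

**Lemma 4.** *Let $T\ge36$, $L=\log T$, $\phi(u)=\min\{1,(2-2u/L)_+\}$ and $k=\phi(\log\rho)$. For every prior $H$ with $k^2H\ne0$,*
$$\Delta_{k^2H}(\delta_H)\le C\int_{\rho\le3}e^{-\tau/4}dH+\frac C{L^2}\int_{\rho>3}\frac{\sigma^2}{\rho^2}\min\{1,(T/\rho)^{1/4}\}\,dH,$$
*where $C$ depends only on $p$ and $m$.*

*Proof.* Let $Z=|(\theta,\sigma)-(x,\sqrt w)|$ and $Y=Z\max(1,r/\rho)$. Since $|\rho-r|\le Z$,
$$|\theta-x|\le Y,\qquad|\log(\rho/r)|\le\Lambda:=\log(1+Y/r).$$
Let $o(y)$ be the oscillation of $\phi$ on the interval $\{u:|u-\log r|\le\log(1+y/r)\}$. Considering the larger of $Y$ and $Y'$ gives
$$|\theta-\theta'|^2(k-k')^2\le4Y^2o(Y)^2+4Y'^2o(Y')^2.$$
By (6) and Fubini's theorem,
$$\Delta_{k^2H}(\delta_H)\le8\int\tau E[Y^2o(Y)^2]\,dH. \tag{7}$$

Put $\xi=Z/\sigma$, $\chi=\sqrt W/\sigma$ and $\zeta=\xi/\min(1,\chi)$. Their joint law does not depend on the parameters. Since $\rho\ge\sigma$ and $r\ge\sigma\chi$,
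$$Y\le\sigma\xi(1+\xi),\qquad e^\Lambda=1+Z/\min(r,\rho)\le1+\zeta.$$
If $Z\le\rho/2$, then $\Lambda\le2\xi\sigma/\rho$. Otherwise $2\xi\sigma/\rho>1$. In both cases
$$\Lambda\le2(\sigma/\rho)\,\xi\,\{1+\log(1+\zeta)\}.$$

The interval defining $o(Y)$ contains $\log\rho$ and has length $2\Lambda$. So $o(Y)\le4\Lambda/L$, and $o(Y)=0$ unless $e^{2\Lambda}\ge\rho/T$. It follows that
$$\tau Y^2o(Y)^2\le\frac C{L^2}\frac{\sigma^2}{\rho^2}\min\{1,(T/\rho)^{1/4}\}\;\xi^4(1+\xi)^2(1+\zeta)^{3/4}.$$
The random factor has finite mean, because $\xi$ has Gaussian tails and $\chi$ has a bounded density.

Finally, let $\rho\le3$. If $Z<1$, then $r+Y<6\le\sqrt T$, so $o(Y)=0$. Hence
$$\tau E[Y^2o(Y)^2]\le E[\xi^2(1+\xi)^2;\ \xi^2\ge\tau]\le Ce^{-\tau/4}.$$
Insert these two bounds in (7). ∎

**Proof of Theorem 1(a).** Cover $\{|\theta|\le3\}$ by finitely many balls of radius $1/2$ with centers $x_i$. On $\{\rho\le3\}$ we have $\tau\ge1/8$, and so $e^{-\tau/4}\le C\sum_iK(x_i,1/4)$. Thus $\int_{\rho\le3}e^{-\tau/4}dG_n<\infty$.

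Let $k_j$ be the cutoff of Lemma 4 with $T=T_j$. The measure $Q_j=k_j^2H_j$ is finite, and
$$\Delta_{Q_j}(\delta)\le2\Delta_{Q_j}(\delta_{H_j})+2\int_{\rho\le T_j}\tau E|\delta_{H_j}-\delta|^2dH_j.$$
The right side is bounded by Lemma 4 and Conditions 1 and 2. Apply Lemma 3(ii). ∎

**Proof of Theorem 1(b).** We truncate $G_n$ and compare exponential rates as $n\to\infty$. Such comparisons go back to the admissibility proofs for tests of Birnbaum (1955) and Stein (1956).

Suppose the risk of $\delta+\gamma$ nowhere exceeds that of $\delta$. Fix $\varepsilon>0$ and a component $\Omega$ of $\{M(\cdot,0)>\varepsilon/2\}$. We show that $\gamma=0$ a.e. on
$$\mathcal A=\{(x,w):x\in\Omega,\ M(x,w)>\varepsilon\},$$
which we may assume is nonempty. Countably many such sets cover the sample space, so this suffices. **Constants in this proof do not depend on $n$.**

*Step 1: a finite prior.* The set $\Omega$ is bounded and open, and $M(\cdot,0)\le\varepsilon/2$ on $\partial\Omega$. Let $d(x)=\operatorname{dist}(x,\partial\Omega)$. Choose $\eta\in(0,1)$ such that $M(x,0)\le\varepsilon$ whenever $d(x)\le2\eta$, and put $D=\Omega\cup\{d<\eta\}$. By Dini's theorem there is $w_0$ such that $M(x,w_0/2)\le\varepsilon$ on $D$.

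Let $(\theta_0,\tau_0)$ be a point where the risk of $\delta$ is finite, and let $K_0$ be the density at that point. Define
$$H=1\{\theta\in\Omega,\ \tau\ge8\tau_0\}\,G_n,\qquad H'=G_n-H.$$
For $\theta\in\Omega$ and $\tau\ge8\tau_0$, we have $\int_DK(x,0)dx\ge\int_{|x-\theta|<\eta}K(x,0)dx\ge C^{-1}$. Hence $H(\Theta)\le C\int_DM(x,0)^ndx<\infty$. Estimate (9) below does not involve $\delta_H$, and it implies that $H\ne0$ for large $n$. For such $n$, $|\delta_H|\le C$.

*Step 2: a separation bound.* Let $P\subset\partial\Omega$ be a finite $(\eta/2)$-net of $\partial\Omega$. Suppose $d=d(x)\ge\eta$ and exactly one of $x,\theta$ lies in $\Omega$. The segment joining them meets $\partial\Omega$. Therefore $|x-\theta|\ge d$, and some $z\in P$ satisfies $|z-\theta|\le|x-\theta|-d/2$. Then $|x-\theta|^2-|z-\theta|^2\ge d|x-\theta|/2$, and
$$K(x,w)\le e^{-\tau(d|x-\theta|/4+w/2)}\sum_{z\in P}K(z,0),\qquad\int\sum_{z\in P}K(z,0)\,dG_n\le C\varepsilon^n. \tag{8}$$

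*Step 3: $\Delta_H(\delta)\le C\varepsilon^n$.* We divide the sample space into three regions.

*The outer region: $x\notin D$ or $w>w_0$.* If $x\notin D$, then (8) and $\tau\ge8\tau_0$ give $N_H\le C\varepsilon^ne^{-\tau_0(d^2+w)}$. If $x\in D$, $w>w_0$ and $\tau\ge8\tau_0$, then
$$\tau K(x,w)\le\tau e^{-\tau w/4}K(x,w_0/2)\le Ce^{-\tau_0w}K(x,w_0/2),$$
so $N_H\le C\varepsilon^ne^{-\tau_0w}$. Since $|x-\theta_0|^2\le2d^2+C$, both cases give $N_H\le C\varepsilon^nK_0$. This region contributes at most
$$C\varepsilon^n\int(1+|\delta|^2)K_0\,d\mu\le C\varepsilon^n.$$

On the remaining set $D\times(0,w_0]$, Lemma 2 shows that $\delta$ is bounded. It is therefore enough to bound the integral of $|\delta_H-\delta|N_H$ there.

*The inner region: $x\in\Omega$, $d\ge\eta$, $w\le w_0$.* For $\theta\notin\Omega$, (8) gives $\tau(1+|\theta-x|)K(x,w)\le C\sum_{z\in P}K(z,0)$. For $\theta\in\Omega$ and $\tau<8\tau_0$, the same quantity is at most $CK(x,w_0/2)$. Thus
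$$\int\tau(1+|\theta-x|)K\,dH'\le C\varepsilon^n. \tag{9}$$
Because $\delta=\delta_{G_n}$, we have $(\delta_H-\delta)N_H=-\int\tau(\theta-\delta)K\,dH'$. By (9), its norm is at most $C\varepsilon^n$. The region has finite $\mu$-measure, so it contributes at most $C\varepsilon^n$.

*The boundary region: $d<\eta$, $w\le w_0$.* Here we use
$$|\delta_H-\delta|N_H\le|\delta_H-x|N_H+|\delta-x|N_{G_n}\le2\int\tau|\theta-x|K\,dG_n.$$
Put $s=\min(\eta,\sigma)$. Then $\int_0^{w_0}e^{-\tau w/2}w^{m/2-1}dw\le Cs$. Since $\tau s^2\le1$, we also have
$$\tau s|\theta-x|K(x,0)\le C\sum_eK(x+se,0),$$
where $e$ runs over the $2p$ signed coordinate vectors. Integrate first in $w$, then in $x$, and then with respect to $G_n$. The contribution is at most
$$C\int_{d<2\eta}M(x,0)^n\,dx\le C\varepsilon^n.$$

*Step 4: conclusion.* By (5) and Step 3, $\int|\gamma|^2\varepsilon^{-n}N_H\,d\mu\le C$. The set $\mathcal A$ lies in the inner region. At each of its points, (9) gives
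$$\varepsilon^{-n}N_H\ge n(M/\varepsilon)^{n-1}N/\varepsilon-C\longrightarrow\infty.$$
By Fatou's lemma, $\gamma=0$ a.e. on $\mathcal A$. ∎

**Proof of Proposition 1.** (i) We first check that $M$ is finite. The region $\tau\ge1$ contributes at most $N$, which is finite by hypothesis. The region $\tau<1$, $|\theta|\le2|x|+2$ is controlled by (BH4). Elsewhere $K\le C\tau e^{-\tau|\theta|^2/8}\le C\sigma^2|\theta|^{-4}$, which is integrable by (BH1).

Take $f_j=1\{\tau\le j\}$ and $T_j=j$. For $\rho>3$ and $T\ge36$,
$$\min\{1,(T/\rho)^{1/4}\}\le C\log^2T/\log^2\rho.$$
Condition 1 follows from (BH1) on $\{|\theta|>1\}$ and from (BH4) on $\{|\theta|\le1,\ \rho>3\}$.

Integration by parts in $\theta$ shows that, for $H=f(\tau)G$ with $0\le f\le1$,
$$\delta_H-x=E^*(\sigma^2\nabla_\theta\log g). \tag{10}$$
By Jensen's inequality, $\Delta_{H_j}(\delta)$ is at most the integral in (BH2). This gives Condition 2.

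(ii) We couple the two cutoffs, as in M-S (2023). Write $\theta=\sigma u$, where $u$ has prior $g_1$ independent of $\tau$. The marginal density of $X/\sigma$ is
$$m_1(y)\propto\int_0^1\lambda^{p/2+a}(1-\lambda)^be^{-\lambda|y|^2/2}d\lambda\asymp(1+|y|)^{-p-2a-2}.$$
It is bounded, so $M$ is finite. The same estimate with $a+1$ in place of $a$ gives $|\nabla\log m_1(y)|\le C/(1+|y|)$. Hence, using $a\ge-2$ for the second bound,
$$|E^*(\theta\mid\tau)-x|\le\frac{C\sigma^2}{\sigma+|x|},\qquad\int_{|u|\le s}\frac{g_1(du)}{1+|u|^2}\le C\int_{|y|\le s+1}\frac{m_1(y)\,dy}{(1+|y|)^2}\le C\log(2+s). \tag{11}$$

Let $T=T_j=j$, $L=\log T$, $l(\tau)=\min\{1,(2-L^{-1}\log\tau)_+\}$ and $f_j=l^2$. Then $l=0$ for $\sigma\le1/T$, so $H_j$ is finite on sets of bounded $\rho$.

Change variables from $\tau$ to $v=\sigma(1+|u|^2)^{1/2}$. Then $\rho^2=1+v^2$, and $|u|\le Tv$ wherever $l>0$. By (11), the integral in Condition 1 is at most
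$$C\int_2^\infty\log(2+Tv)\min\{1,(T/v)^{1/4}\}\,\frac{dv}v=O(L^2).$$

For Condition 2, first consider the event $r>T^2$. Both $\delta$ and $\delta_{H_j}$ multiply $x$ by a number in $[0,1]$, so they differ by at most $|x|$. When $\rho\le T$, the event forces $\xi>T-1$, with $\xi$ as in Lemma 4. Also $\tau|X|^2\le T^4(1+\xi)^2$ where $l>0$, and $H_j\{\rho\le T\}\le CT^4L^2$ by (11). The Gaussian tail of $\xi$ makes this contribution tend to zero.

On $\{r\le T^2\}$, apply the conditional form of (6) with $h=l$. Put $V=\max(\sigma,w/\sigma)$ and $\bar V=\max(V,V')$. Then $|l-l'|\le4L^{-1}\log(\bar V/\sqrt w)$, and $l=l'$ unless $\bar V>1/T$. The first bound in (11) increases with $\sigma$. So this contribution is at most
$$\frac C{L^2}\int\tau E\left[\frac{V^4\log^2(V/\sqrt W)}{(V+|X|)^2};\ V>1/T,\ r\le T^2\right]dG.$$

Write $X=\sigma y$, $W=\sigma^2\chi^2$ and $V=\sigma U$, where $U=\max(1,\chi^2)$. The restrictions imply $1/(TU)<\sigma\le T^2/\chi$ and $|y|\le T^3U$. Integrating in $\sigma$ and $y$, and using (11), leaves at most
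$$CL^{-2}E[U^4(\log\chi)^2(L+|\log\chi|)^2]=O(1).\qquad∎$$

**Proof of Corollary 1.** Take $f_j\equiv1$ and $T_j=j$, so that Condition 2 is trivial. The event $\{\xi\le1/2\}$ has a fixed positive probability, and on it $W\ge\sigma^2/4$ and $r\le2\rho$. Hence
$$G_n\{\rho\le T\}\le C\int_{r\le2T}M^nd\mu,\qquad\int_{\rho\le T}\frac{\sigma^2}{\rho^2}dG_n\le C\int_{r\le2T}\frac w{r^2}M^nd\mu.$$
Splitting the range of $\rho$ dyadically bounds the integral in Condition 1 by $C\sum_{i\ge0}2^{-i/4}\log^2(2^iT_j)=O(\log^2T_j)$. ∎

**Proof of Theorem 2.** In (i), $M(x,0)$ is a constant multiple of
$$\iint\tau^{m/2}g(x+\sigma y;\tau)e^{-|y|^2/2}dy\,\pi(d\tau).$$
In (ii), it is a constant multiple of
$$\iint\tau^q(1+\nu)^{-p/2}\exp\left\{-\frac{\tau|x|^2}{2(1+\nu)}\right\}\Pi(d\nu)\,\pi(d\tau).$$
In each case the inner integral is continuous in $x$ and tends to zero at infinity. By dominated convergence, $M(\cdot,0)$ is finite and has the same two properties. Apply Lemma 2 and Theorem 1(b). ∎

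**Proof of Theorem 3.** Suppose that $\kappa=\kappa_{c,c'}$ is not recurrent. We may assume that $\delta$ has finite risk somewhere. As in the known variance theory of Brown (1971), a capacity minimizer supplies an improving vector field. We then spread this field over the region $\{M<c\}$.

*Step 1: the vector field.* Choose a ball for which the infimum in Definition 1 is positive, and a minimizing sequence with $0\le h_j\le1$. By convexity and the parallelogram law, $\nabla h_j$ converges in $L^2(\kappa\,dx)$ to some $J\ne0$. Passing to a subsequence, $h_j\to h$ weak-star in $L^\infty$.

Let $\psi\ge0$ be Lipschitz with compact support. Adding a positive multiple of $\psi$ preserves the constraint, so $\int\kappa J\cdot\nabla\psi\ge0$. Replace $\psi$ by $(2-h_j)\psi$ and let $j\to\infty$. This gives
$$\int\kappa(2-h)J\cdot\nabla\psi\ge\int\kappa\psi|J|^2.$$
Put $v=\kappa(2-h)J/4$, and read $|v|^2/\kappa$ as $0$ where $\kappa=0$. Then
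$$0<\int\frac{|v|^2}\kappa dx<\infty,\qquad\int v\cdot\nabla\psi\,dx\ge\int\psi\frac{|v|^2}\kappa dx. \tag{12}$$

*Step 2: the competing estimator.* Let $F=(c-M)_+^2$. This $C^1$ function is positive exactly when $w>\omega_c(x)$. By (2),
$$\partial_wF=(c-M)_+N,\qquad\nabla_xF=-2(\delta-x)\,\partial_wF. \tag{13}$$
For $w>\omega_{c'}$, convexity of $M$ in $w$ gives $N\le2c'/(w-\omega_{c'})$. Moreover $w^{m/2-1}(w-\omega_{c'})^2$ increases with $w$ on this range. Hence, wherever $\kappa>0$,
$$w^{1-m/2}(\partial_wF)^2\le4c'^2F/\kappa. \tag{14}$$
Define
$$\gamma(x,w)=\lambda w^{1-m/2}\,\partial_wF(x,w)\,v(x),\qquad\lambda=1/(8c'^2).$$

*Step 3: comparison of risks.* Fix a parameter point where $\delta$ has finite risk, and put
$$S=\iint FK\,\frac{|v|^2}\kappa\,dx\,dw.$$
By (12), $0<S<\infty$. By (14), $E|\gamma|^2\le\lambda S/2$.

If $v(x)\ne0$, then $\omega_c(x)>0$, so $F(x,\cdot)$ vanishes near zero. Integration by parts then gives $\int K\partial_wF\,dw=(\tau/2)\int KF\,dw$. Together with (13), this yields
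$$2E[\gamma\cdot(\delta-X)]=-\lambda\iint Kv\cdot\nabla_xF\,dx\,dw,\qquad2E[\gamma\cdot(X-\theta)]=-\lambda\iint Fv\cdot\nabla_xK\,dx\,dw.$$
The same identities show that
$$\iint|v|\{FK+K|\nabla_xF|+F|\nabla_xK|\}\,dx\,dw\le CE[|\gamma|(1+|\delta-X|+|X-\theta|)]<\infty.$$
For almost every $w$, a smooth cutoff in $x$ therefore extends (12) to $\psi=FK$. Integrating over $w$ gives $2E[\gamma\cdot(\delta-\theta)]\le-\lambda S$.

Thus $\delta+\gamma$ improves the risk by at least $\tau\lambda S/2>0$ wherever the risk of $\delta$ is finite. It is trivially no worse elsewhere, so $\delta$ is inadmissible. ∎

**Proof of Theorem 4.** (a) By (10) and Jensen's inequality,
$$\int|\delta_H-x|^2N_H\,d\mu\le I\qquad\text{for }H=f(\tau)G,\quad0\le f\le1. \tag{15}$$
Assume (4), and take $n=1$, $f_j=1\{\tau\le j\}$, $T_j=j$. The sets $\{\rho\le T,\ \tau\le j\}$ are compact, so Condition 1 holds. By (15), $\Delta_{H_j}(\delta)\le4I$, so Condition 2 holds. Hence $\delta$ is admissible.

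Conversely, let $\delta$ be admissible. Put
$$u_c=\omega_c^{(m+2)/4},\qquad\mathcal E(c)=\int_{\omega_c>0}|\nabla u_c|^2dx.$$
On $\{\omega_c>0\}$, implicit differentiation gives $\nabla\omega_c=2\{\delta(x,\omega_c)-x\}$. For fixed $x$, substitute $c=M(x,w)$, with $|dc|=N\,dw/2$, in (15) with $H=G$. We obtain
$$\int_0^\infty\mathcal E(c)\,dc\le CI.$$
When $\mathcal E(c)<\infty$, the continuous function $u_c$ belongs to $H^1_{\rm loc}$ and has Dirichlet integral $\mathcal E(c)$. This follows by letting $t\downarrow0$ in the locally Lipschitz functions $(u_c-t)_+$.

Take $c<c'$ with both energies finite. By Theorem 3, there are compactly supported Lipschitz functions $0\le h_j\le1$, equal to $1$ on $\{|x|\le j\}$, with $\int\kappa_{c,c'}|\nabla h_j|^2\to0$. The elementary bound $y^s-z^s\le\max(1,s)y^{s-1}(y-z)$, for $0\le z<y$ and $s>0$, gives $(u_c-u_{c'})^2\le C\kappa_{c,c'}$.

Apply Hardy's inequality, $\int\varphi^2/|x|^2\le4(p-2)^{-2}\int|\nabla\varphi|^2$, to $\varphi=(u_c-u_{c'})h_j$. Letting $j\to\infty$,
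$$\int\frac{(u_c-u_{c'})^2}{|x|^2}dx\le C\{\mathcal E(c)+\mathcal E(c')\}.$$
Now let $c'\to\infty$ along a sequence with $\mathcal E(c')\to0$. Since $u_{c'}\to0$ pointwise, $\int u_c^2/|x|^2\,dx\le C\mathcal E(c)$.

Integrate over $c$, using $\int_0^\infty u_c^2\,dc=(m/2+1)\int_0^\infty Mw^{m/2}dw$. The result is
$$\int E\frac W{|X|^2}\,dG=\int\frac w{|x|^2}M\,d\mu<\infty.$$
By independence and Jensen's inequality, $E(W/|X|^2)\ge m\sigma^2/(|\theta|^2+p\sigma^2)$. This proves (4).

(b) The hypothesis says that $\log(1+M)$ is Lipschitz in $w$, uniformly in $x$. Hence $M(\cdot,0)$ is finite and continuous. It is also positive and radial.

If its infimum is zero, it tends to zero along a sequence of spheres whose radii tend to infinity. Every component of $\{M(\cdot,0)>\varepsilon\}$ is then bounded. Provided the risk is finite somewhere, Theorem 1(b) gives admissibility.

If its infimum is positive, take $0<c<c'<\inf_xM(x,0)$. The Lipschitz bound gives $\omega_c-\omega_{c'}\ge C^{-1}$ everywhere. Since $m\ge2$, $\kappa_{c,c'}$ is bounded away from zero. By (3) and Theorem 3, $\delta$ is inadmissible. ∎

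**Proof of Corollary 2.** Integrating out $\tau$ gives
$$M(x,w)\propto\int(2\beta+w+|x-\theta|^2)^{-q-\alpha}g(d\theta),$$
so $N\le CM$. The inequality $1+|\theta|^2\le2(1+|x|^2)(1+|x-\theta|^2)$ shows that $M(x,1)$ grows at most polynomially. By Lemma 2 the risk is finite somewhere, and Theorem 4(b) gives the criterion.

The kernel $(1+|y|^2)^{-q-\alpha}$ is bounded and integrable. Its convolution with a locally integrable density that tends to zero also tends to zero. Its convolution with a density bounded away from zero is bounded away from zero. This proves the last assertion. ∎

## References

Berger, J. O. and Strawderman, W. E. (1996). Choice of hierarchical priors: admissibility in estimation of normal means. *Ann. Statist.* 24, 931–951.

Birnbaum, A. (1955). Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. *Ann. Math. Statist.* 26, 21–36.

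Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* 22, 22–42.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42, 855–903.

Brown, L. D. and Han, X. Optimal estimation of multidimensional normal means with an unknown variance. Manuscript, Statistics Papers, University of Pennsylvania.

Brown, L. D. and Hwang, J. T. (1982). A unified admissibility proof. In *Statistical Decision Theory and Related Topics III*, Vol. 1, 205–230. Academic Press.

Eaton, M. L. (2001). Markov chain conditions for admissibility in estimation problems with quadratic loss. *IMS Lecture Notes Monogr. Ser.* 36, 223–243.

Jørgensen, B. (1987). Exponential dispersion models. *J. Roy. Statist. Soc. B* 49, 127–162.

Maruyama, Y. and Strawderman, W. E. (2005). A new class of generalized Bayes minimax ridge regression estimators. *Ann. Statist.* 33, 1753–1770.

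Maruyama, Y. and Strawderman, W. E. (2017). A sharp boundary for SURE-based admissibility for the normal means problem under unknown scale. *J. Multivariate Anal.* 162. arXiv:1609.03241.

Maruyama, Y. and Strawderman, W. E. (2020). Admissible Bayes equivariant estimation of location vectors for spherically symmetric distributions with unknown scale. *Ann. Statist.* 48, 1052–1071.

Maruyama, Y. and Strawderman, W. E. (2021). Admissible estimators of a multivariate normal mean vector when the scale is unknown. *Biometrika* 108, 997–1003.

Maruyama, Y. and Strawderman, W. E. (2023). On admissible estimation of a mean vector when the scale is unknown. *Bernoulli* 29(1). arXiv:2102.12079.

Stein, C. (1956). The admissibility of Hotelling's $T^2$-test. *Ann. Math. Statist.* 27, 616–623.

Strawderman, W. E. (1973). Proper Bayes minimax estimators of the multivariate normal mean vector for the case of common unknown variances. *Ann. Statist.* 1, 1189–1194.
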